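# IRLS with thresholding at fixed group sparsity: Lower bound, recovery bound and critical group size under Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the iteratively reweighted least squares algorithm with thresholding (IRLS-th) of Feng, Yan and Wu recovers a group sparse signal from its standard starting point. The signal has $n$ groups of size $b$, of which a fixed number $t\ge2$ are nonzero. There are $M\ge C(b+\log n)$ noiseless Gaussian measurements, and both $M$ and the dynamic range are $n^{o(1/\log\log n)}$. We locate the threshold at

$$\log(M/b)\asymp(\log n)^{1-1/t}\,\log^{1/t}\!\Big(1+\sqrt{(\log n)/b}\Big).$$

Below a constant multiple of this value, the algorithm loses a nonzero group of an explicit signal, for all regularization parameters and thresholds at once. Above a constant multiple, and for $b\ge2$, it finds the group support of any given signal when these two parameters are small, with error proportional to the regularization parameter. Both statements hold with probability tending to one. For fixed $b\ge 2$ the required number of measurements is therefore $\exp\Theta\big((\log n)^{1-1/t}(\log\log n)^{1/t}\big)$. The usual order $b+\log n$ becomes sufficient when $b$ reaches the order $(\log n)^{2t-1}$, and not before.

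*Keywords:* Group sparsity; IRLS; Lower bound; Recovery bound; Gaussian measurements

## 1. Introduction

Let $x^o\in\mathbf R^N$ consist of $n$ groups $x^o_j\in\mathbf R^b$, of which $t$ are nonzero, and let $d=Ax^o\in\mathbf R^M$. One way to reconstruct $x^o$ is to minimize

$$F(x)=\|Ax-d\|^2+\alpha\sum_{j=1}^n\|x_j\|^q,\qquad 0<q<1. \tag{1}$$

Feng, Yan and Wu [1] proved recovery bounds for the minimizers of $F$ under the group restricted isometry property (GRIP). They also introduced IRLS-th, which deletes small groups instead of smoothing the weights. They showed that it converges to a stationary point $x^*$. For a feasible start and a small threshold, GRIP further gives

$$\|x^*-x^o\|\le C\sqrt\alpha+C\sqrt{\sigma_{t,2}(x^*)}, \tag{2}$$

where $\sigma_{t,2}(x^*)$ is the energy of $x^*$ outside its $t$ largest groups [1, Theorem 6.6]. This yields recovery only if the limit is known to be nearly sparse. In their experiments IRLS-th succeeds as often as smoothed IRLS, and larger groups help. We ask when the last term of (2) can be removed, and how the answer depends on the group size.

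Reweighting without smoothing goes back to FOCUSS [2,3]. Chartrand and Yin [4] observed numerically that smoothing improves recovery. For $q<1$, Daubechies et al. [5] proved superlinear convergence near the sparse solution. For $q=1$, a smoothed variant has a global linear rate [6], and another can fail on a specially built matrix and starting point [7]. Kaushik, Romberg and Muthukumar [8] found exact asymptotics for grouped reweighting, with a fixed number of iterations and fresh measurements in each. A recent extension of IRLS-th is shown to converge to stationary points [9]. To our knowledge, the literature does not determine how many measurements IRLS-th needs.

For fixed $t$ and Gaussian $A$, the benchmark is $M=O(b+\log n)$. This gives GRIP, so $\ell_{2,1}$ minimization is exact [10], and the global minimizers of $F$ tend to $x^o$ as $\alpha\to0$ [1, Corollary 4.6]. IRLS-th is governed instead by

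$$\Xi=\frac{\ell^{\,t-1}\Delta}{L^t},\qquad \ell=\log n,\quad L=\log\frac Mb,\quad \Delta=\log\Big(1+\sqrt{\ell/b}\Big). \tag{3}$$

Our results hold for fixed $q$ and $t\ge2$, under Assumption 2.1, with probability tending to one as $n\to\infty$.

- If $\Xi$ exceeds a constant, IRLS-th loses a group of an explicit signal with dynamic range $M^{O(1)}$. No choice of $\alpha$ and the threshold prevents this, even one made with knowledge of $A$ and $x^o$; see Theorem 4.5.
- If $\Xi$ is below a constant and $b\ge2$, then for small parameters IRLS-th finds the exact group support. The tail term in (2) disappears and $\sqrt\alpha$ improves to $\alpha$; see Theorem 5.3.
- For fixed $b$, no power of $\log n$ measurements is enough. For $M=O(b+\log n)$, the critical group size has order $(\log n)^{2t-1}$; see Corollary 5.4.

Here is the informal reason for (3). Each iteration multiplies differences between logarithmic weights by $p=2-q$. The largest unfitted true group gains about $L$ per iteration, and it is fitted only when its logarithmic lead reaches about $\ell$. Fitting one scale of the signal therefore magnifies earlier fluctuations by about $\ell/L$. The first iterate has fluctuations of size $\Delta$. After $t-1$ scales they have size $(\ell/L)^{t-1}\Delta$, and the last group catches up only if this is smaller than $L$.

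The proofs compare IRLS-th with a process resembling orthogonal matching pursuit. The idea of a reference run that sees only the true columns comes from Tropp and Gilbert [11]. Stagewise fitting of this kind is also known for diagonal linear networks [12].

Section 2 fixes the setting and Section 3 analyzes one iteration. Sections 4 and 5 prove the two bounds. Section 6 concludes, and the Appendix proves some Gaussian estimates.

## 2. Notations and preliminaries

Fix $q\in(0,1)$ and $t\ge2$. Put

$$p=2-q,\qquad \eta=\frac{1-q}{20},\qquad \kappa=\frac Mb,\qquad s_k=p+p^2+\dots+p^k,\qquad s_0=0.$$

Constants $c,C$ depend only on $q,t$ and may change between occurrences. Inequalities are asserted for large $n$, and "w.h.p." means with probability tending to one.

We write $[m]=\{1,\dots,m\}$ and $\operatorname{dist}(u,v)=\min\|u\pm v\|$. In matrix expressions, a scalar stands for that multiple of the identity. The letter $Z$ denotes an independent standard Gaussian $M\times b$ matrix, and $\mathbb E$ averages over $Z$ only.

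**Assumption 2.1.** The quantities $b$, $M$, $R\ge1$ and $x^o$ are deterministic and may depend on $n$.

1. $M\ge C_0(b+\ell)$ for a sufficiently large constant $C_0$, and $\log(MR)=o(\ell/\log\ell)$.
2. $A=(MW)^{-1/2}G$, where $G=[G_1,\dots,G_n]\in\mathbf R^{M\times N}$ is standard Gaussian and $W$ is either the identity or $GG^T/N$.
3. $d=Ax^o$, the group support of $x^o$ is $S=[t]$, and the norms $a_i=\|x_i^o\|$ satisfy $1\ge a_1\ge\dots\ge a_t\ge1/R$.

The second choice of $W$ gives the row-orthonormal matrices of [1], up to a scalar that can be absorbed in $\alpha$. We call groups in $S$ *true* and the others *null*. Note that $M\ge\ell$ and $L\ge\max(1,\Delta)$.

For $m\le M$, the singular values of a standard Gaussian $M\times m$ matrix lie within $\sqrt m+h$ of $\sqrt M$ with probability at least $1-2e^{-h^2/2}$ [13]. Hence w.h.p.

$$\max_j\|G_j\|\le2\sqrt M,\qquad \Big\|\frac{G_S^TG_S}M-1\Big\|\le\delta_0:=C\sqrt{\frac{b+\ell}M},\qquad \|W-1\|\le n^{-1/3}. \tag{4}$$

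We always work on this event. We have $\delta_0\ge\kappa^{-1/2}$, and the choice of $C_0$ makes $\delta_0$ as small as needed. A union bound also shows that $A$ has GRIP of order $2t$ with constant $O(\delta_0)$ w.h.p.

**Algorithm 1** (IRLS-th [1]). Given $\alpha>0$ and $\tau\ge0$, start from the all-ones vector $x^0$. For $k=0,1,\dots$, let $\tilde x^{k+1}$ minimize

$$\|Ax-d\|^2+\frac{\alpha q}2\sum_{j:\,x_j^k\ne0}\frac{\|x_j\|^2}{\|x_j^k\|^p}$$

subject to $x_j=0$ whenever $x_j^k=0$. Obtain $x^{k+1}$ by deleting the groups of $\tilde x^{k+1}$ whose norm is less than $\tau$.

We use a rescaled dual form. Let $y=Gx^o$, $\mu=\alpha qM/2$ and $\sigma_0=\sqrt b$, and define

$$w_j^k=\Big(\frac{\|x_j^k\|}{\sigma_k}\Big)^p,\qquad \nu_k=\frac{\mu}{\sigma_k^{p}},\qquad B_k=\sum_{j\notin S}w_j^kG_jG_j^T+\nu_kW,$$

$$H_k=B_k+\sum_{i\in S}w_i^kG_iG_i^T,\qquad \lambda_k=H_k^{-1}y,\qquad u_k=\frac{\lambda_k}{\|\lambda_k\|},\qquad \sigma_{k+1}=\sqrt b\,\|\lambda_k\|.$$

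The normal equations give

$$\tilde x_j^{k+1}=w_j^kG_j^T\lambda_k,\qquad G_S(x^o-\tilde x^{k+1})_S=B_k\lambda_k. \tag{5}$$

For a sequence $\mathbf v=(v_0,v_1,\dots)$ of unit vectors, set

$$\gamma(Z,v)=\frac{\|Z^Tv\|}{\sqrt b},\qquad \omega_k(Z;\mathbf v)=\prod_{l<k}\gamma(Z,v_l)^{p^{k-l}}.$$

With $\vartheta_l=(\tau/\sigma_l)^p$, induction on (5) yields

$$w_j^k=\omega_k(G_j;\mathbf u)\prod_{l=1}^k\mathbf 1\{\omega_l(G_j;\mathbf u)\ge\vartheta_l\}. \tag{6}$$

For $I\subseteq S$, let $U_I=\operatorname{range}(G_I)+\mathbf Ry$. Let $P_I$ and $Q_I$ be the orthogonal projectors onto $\operatorname{range}(G_I)^\perp$ and $U_I^\perp$. Put $r_I=P_Iy$ and $\rho_I=\|x^o_{S\setminus I}\|$.

The Gram matrix of $P_IG_{S\setminus I}$ is a Schur complement of $G_S^TG_S$, so it also satisfies the middle bound in (4). In particular, $M\rho_I^2/2\le\|r_I\|^2\le2M\rho_I^2$. We also have

$$\frac1{R\,(\|B_k\|+4M\min_{i\in S}w_i^k)}\le\|\lambda_k\|\le\frac{\sqrt{2tM}}{\lambda_{\min}(H_k)}, \tag{7}$$

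where the lower bound comes from applying $P_{S\setminus\{i\}}$ to $H_k\lambda_k=y$.

For $J\subsetneq S$, write $x=x^o_{S\setminus J}$ and $g=G_{S\setminus J}x=y-G_Jx_J^o$. Conditionally on $(y,G_J)$,

$$G_{S\setminus J}\ \text{has the law of}\ G'+(g-G'x)x^T/\rho_J^2, \tag{8}$$

where $G'$ is an independent standard Gaussian matrix.

The next lemma is proved in the Appendix.

**Lemma 2.2.** *Let $v,v',v_0,v_1,\dots$ be fixed unit vectors.*

(i) *$\mathbb P(\|Z^Tv\|\ge\sqrt b+h)\ge ce^{-(h+2)^2}$ for $h\ge0$.*

(ii) *$\mathbb P(\log\gamma(Z,v)\le-h/\sqrt b)\le e^{-h/2}$ for $h\ge1$. This also holds conditionally on any value of $Z^Tv'$ of norm at least $\sqrt b$.*

(iii) *If $\mathcal C$ is a curve of length at most $3$ on the unit sphere, then $\mathbb P(\sup_{v\in\mathcal C}\|Z^Tv\|\ge\sqrt b+3+h)\le e^{-h^2/2}$.*

(iv) *For $k\ge1$, the density of $\log\omega_k(Z;\mathbf v)$ is at most $M$.*

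(v) *If $f$ has polynomial growth and depends only on finitely many $Z^Tv_l$ with $v_l\in U_I$, then $Q_I\,\mathbb E[f(Z)(ZZ^T-b)]=0$.*

## 3. A single iteration

We first record how the weights depend on the directions.

**Lemma 3.1.** *Suppose that $\|G_j^Tv_l\|\le\sqrt b+3\sqrt\ell$ and $\operatorname{dist}(v_l',v_l)\le\epsilon\le1/M$ for $l<k$, where all vectors are unit vectors. Put $Y=e^{4s_k\Delta}$. Then for $l\le k$,*

$$\omega_l(G_j;\mathbf v')\le Y,\qquad \omega_k(G_j;\mathbf v')\le Y\omega_l(G_j;\mathbf v'),\qquad |\omega_l(G_j;\mathbf v')-\omega_l(G_j;\mathbf v)|\le2\sqrt M s_kY\epsilon.$$

**Proof.** Corresponding factors $\gamma$ differ by at most $2\sqrt M\epsilon$, and all are at most $1+4\sqrt{\ell/b}\le e^{4\Delta}$. The function $\omega_l$ is a monomial of degree $s_l$ in these factors. Its exponents are at least one and increase with $l$. The three bounds follow. □

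In the next lemma, $I$ is the set of true groups already fitted, and $J\setminus I$ is the set entering the fit. For $I\subseteq J\subseteq S$ with $I\ne S$, a number $T>0$ and weights $w_i'\ge0$, let $v$ be the unit vector in the direction

$$\Big(1+\sum_{i\in J\setminus I}\frac{w_i'}TP_IG_iG_i^TP_I\Big)^{-1}r_I. \tag{9}$$

It lies in $U_J$. We drop the iteration index.

**Lemma 3.2.** *Let $\Theta\ge MR$ and $n^{-\eta}\le\delta\le\Theta^{-4}$. Assume:*

(a) *$T$ and the eigenvalues of $B$ lie in $[n/\Theta,n\Theta]$, and $\|Q_I(B-T)\|\le\delta n$;*

(b) *$w_i\ge n^{1+4\eta}$ on $I$, $w_i\le n^{1-\eta}$ on $S\setminus J$, and $\min_Sw_i\le n^{1+\eta}$;*

(c) *$w_i\ge n^{1-3\eta}$ and $|w_i-w_i'|\le\delta w_i'$ on $J\setminus I$.*

*Then $\operatorname{dist}(u,v)\le\Theta^3\delta$ and $\|\lambda\|\ge n^{-2}$. Moreover, there is a constant $C_*$, independent of $C_0$, such that $(w_i\gamma(G_i,u))^p\ge n^{1+4\eta}$ for all $i\in J$, provided that*

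$$a_i\ge C_*\delta_0\rho_I\ \ (i\in J\setminus I),\qquad a_i\ge C_*\frac{\|B-T\|+\delta_0T}{\lambda_{\min}(B)}\rho_I\ \ (i\in I). \tag{10}$$

**Proof.** Write $P,Q,r$ for $P_I,Q_I,r_I$.

*Step 1: the direction.* By (7), $\|\lambda\|\ge n^{-1-\eta}/(5\Theta^2)\ge n^{-2}$. Since

$$n^{1+4\eta}\|G_I^T\lambda\|^2\le\lambda^TH\lambda\le\|\lambda\|\|y\|,$$

we obtain

$$\|(1-P)u\|\le\|G_I^Tu\|\le\Theta^2\delta\le\min(\delta_0,\rho_I). \tag{11}$$

Apply $P$ to $H\lambda=y$, use $P=Q+rr^T/\|r\|^2$, and divide by $T\|\lambda\|$. For some scalar $\chi$,

$$Pu+\sum_{i\in S\setminus I}\frac{w_i}TPG_iG_i^Tu+\xi=\chi r,\qquad \xi=\frac{Q(B-T)u}T,\quad\|\xi\|\le\Theta\delta. \tag{12}$$

Each term with $i\notin J$ has norm at most $4\Theta^2\delta$. For $i\in J\setminus I$, (c) and (11) give $w_iG_i^Tu=w_i'(G_i^TPu+\xi_i)$ with $\|\xi_i\|\le4\sqrt M\Theta^2\delta$.

Let $X=PG_{J\setminus I}$, let $D$ be block diagonal with blocks $w_i'/T$, and put $V=1+XDX^T$. Then $\|V^{-1}\|\le1$, and $V^{-1}XD=X(D^{-1}+X^TX)^{-1}$ has norm at most $3/\sqrt M$. Multiplying (12) by $V^{-1}$ gives

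$$\|u-\chi V^{-1}r\|\le C\Theta^2\delta.$$

Hence $\operatorname{dist}(u,v)\le\Theta^3\delta$, and also $|\chi|\|r\|\ge1/2$.

*Step 2: entering groups.* Let $\hat G=PG_{S\setminus I}$, so that $r=\hat Gx^o_{S\setminus I}$. Its pseudoinverse satisfies $\|\hat G^+-\hat G^T/M\|\le3\delta_0/\sqrt M$. Applying $\hat G^+$ to (12) and using (11), we get

$$\Big\|\Big(\frac1M+\frac{w_i}T\Big)G_i^Tu-\chi x_i^o\Big\|\le\frac{C\delta_0}{\sqrt M}.$$

For $i\in J\setminus I$, (10) gives $|\chi|a_i\ge C_*\delta_0/(3\sqrt M)$. If $C_*$ is large, then $(1/M+w_i/T)\|G_i^Tu\|\ge\delta_0/\sqrt M\ge\sqrt b/M$. Thus

$$w_i\gamma(G_i,u)\ge\tfrac12\min(w_i,T/M)\ge n^{1-4\eta}.$$

*Step 3: fitted groups.* By (11), $\lambda_{\min}(B)\|\lambda\|\le\langle u,y\rangle\le C\sqrt M\rho_I$. By (5),

$$(x^o-\tilde x)_S=G_S^+(B-T)\lambda+T\Big(G_S^+-\frac{G_S^T}M\Big)\lambda+\frac TMG_S^T\lambda.$$

For $i\in I$, the $i$th block has norm at most $C(\|B-T\|+\delta_0T)\|\lambda\|/\sqrt M$. By (10) this is at most $a_i/2$. Then (7) gives

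$$w_i\gamma(G_i,u)=\frac{\|\tilde x_i\|}{\sqrt b\,\|\lambda\|}\ge\frac{cn}{\Theta^2}\ge n^{1-4\eta}.$$

In both cases we conclude from $p(1-4\eta)=(1+20\eta)(1-4\eta)\ge1+4\eta$. □

## 4. The lower bound

In this section the signal has norms

$$a_i=M^{-\beta(i-1)},\qquad i=1,\dots,t, \tag{13}$$

where $\beta\ge1$ is a constant, and $R=M^{\beta(t-1)}$. Put

$$h_0=\log\log M,\qquad h_1=\tfrac12\sqrt{\log M},\qquad h_2=\tfrac13\sqrt\ell.$$

Treating $b\le h_1$ and $b>h_1$ separately, one sees that, uniformly in $b$,

$$\log(1+h_0/\sqrt b)=o\big(\log(1+h_1/\sqrt b)\big),\qquad \log(1+h_1/\sqrt b)\le\Delta. \tag{14}$$

Let $\mathcal V$ be a set of at most $t(3n)^M$ unit vectors, depending only on $G_S$, that contains $1/n$-nets of the unit spheres of $\mathbf R^M$ and of $U_{[0]},\dots,U_{[t-2]}$.

**Lemma 4.1.** *Consider at most $\exp(n^{1/4})$ functions $f:\mathbf R^{M\times b}\to[0,1]$, chosen depending only on $G_S$. W.h.p., for all of them, $\sum_{j\notin S}f(G_j)$ and $\sum_{j\notin S}f(G_j)G_jG_j^T$ are within $n^{3/4}$ of their means given $G_S$.*

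**Proof.** The entries of each summand have subexponential norm at most $Cb$. By Bernstein's inequality [14], an entry of a sum deviates by $n^{3/4}/M$ with probability at most $2\exp(-c\sqrt n/M^4)$. Take a union bound. □

Whatever directions the algorithm produces, many null groups keep the lead they obtain in the first iteration.

**Lemma 4.2.** *W.h.p. the following holds for $h\in\{h_1,h_2\}$, all $k\le\ell^2+1$ and all unit vectors $u_0,\dots,u_{k-1}$. The set $\mathcal E$ of null groups with*

$$\log\omega_l(G_j;\mathbf u)\ge\tfrac12p^l\log(1+h/\sqrt b),\qquad 1\le l\le k,$$

*satisfies $\sum_{j\in\mathcal E}G_jG_j^T\succeq ne^{-2h^2}\ell^{-17}$.*

**Proof.** For $v_0,\dots,v_k\in\mathcal V$, consider the event

$$\|Z^Tv_0\|\ge\sqrt b+h,\qquad \log\gamma(Z,v_l)\ge-\frac{4\log(l+2)}{\sqrt b}\quad(1\le l\le k).$$

Since $\sum_{l\ge1}(l+2)^{-2}<1/2$, Lemma 2.2(i),(ii) shows that its probability is at least $2e^{-2h^2}\ge2n^{-2/9}$. There are $\exp(O(M\ell^3))$ such events. By Lemma 4.1, each contains at least $ne^{-2h^2}$ null blocks.

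Let $u_k$ be an arbitrary unit test vector, and round $u_0,\dots,u_k$ to $\mathcal V$. For the blocks just found, rounding changes each $\log\gamma$ by at most $n^{-1/2}$. Hence

$$p^{-l}\log\omega_l(G_j;\mathbf u)\ge\log(1+h/\sqrt b)-C/\sqrt b.$$

Because $\sqrt b\log(1+h/\sqrt b)\ge\log(1+h)\to\infty$, these blocks belong to $\mathcal E$. Each also has $\|G_j^Tu_k\|^2\ge\ell^{-17}$. □

Let $\mathcal C_0=\{y/\|y\|\}$. For $1\le m\le t-2$, let $\mathcal C_m$ be the closure of the set of directions (9) with $I=[m-1]$ and $J=[m]$. This curve is determined by $(y,G_{[m]})$, lies in $U_{[m]}$, and ends at $r_{[m]}/\|r_{[m]}\|$.

**Lemma 4.3.** *W.h.p., for $0\le m\le t-2$ and all $v\in\mathcal C_m$,*

$$\|G_j^Tv\|\le\sqrt b+3\sqrt\ell\quad(j\notin S),\qquad \|G_i^Tv\|\le\sqrt b+h_0-1\quad(m+2\le i\le t).$$

**Proof.** We first bound the length of $\mathcal C_m$ for $m\ge1$. Let $\Pi=P_{[m-1]}G_mG_m^TP_{[m-1]}/M$. On its range, its eigenvalues lie in $[1/2,3/2]$. Write $r_{[m-1]}=r_{[m]}+r'$ with $r'$ in that range. The curve consists of the directions of $r_{[m]}+(1+z\Pi)^{-1}r'$, $z\ge0$.

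The angle with $r_{[m]}$ is monotone in $z$. The second summand has the direction of $(1-\zeta+\zeta\Pi)^{-1}r'$ with $\zeta=z/(1+z)$, and this direction moves with speed at most one in $\zeta$. So the length is at most $\pi/2+1<3$.

The first claim now follows from Lemma 2.2(iii) and a union bound. For the second, use (8) with $J=[m]$. For $i\ge m+2$, the correction to $G_i'$ has norm at most $4\sqrt M a_i/\rho_J\le1$ w.h.p. Apply Lemma 2.2(iii) to $G_i'$ with $h=h_0-5\to\infty$. □

**Lemma 4.4.** *W.h.p., any $M$ vectors chosen from $y$ and the columns of the $G_j$, $j\ne t$, form a matrix whose least singular value is at least $e^{-n}$.*

**Proof.** Order the vectors with $y$ last, if it is present. The vector $y$ contains the independent summand $G_tx_t^o$. So each vector is at distance at least $e^{-\sqrt n}$ from the span of the earlier ones, except with probability $Re^{-\sqrt n}$. There are only $\exp(n^{o(1)})$ choices. Thus w.h.p. every such matrix has determinant at least $e^{-M\sqrt n}$ in absolute value, while its norm is at most $CM$. □

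**Theorem 4.5** (Lower bound). *There are constants $C_1$ and $\beta$ with the following property. Suppose that Assumption 2.1 holds, $x^o$ satisfies (13), and $\Xi\ge C_1$. Then w.h.p., simultaneously for all $\alpha>0$ and $\tau\ge0$, Algorithm 1 satisfies $x_t^k\to0$. In particular,*

$$\liminf_{k\to\infty}\|x^k-x^o\|\ge M^{-\beta(t-1)}.$$

**Proof.** Take $C_1\ge1$. Then $\Delta\ge\ell^{1-t}$, $b\le\ell^{2t-1}$ and $L^t\le\ell^{t-1}\log\ell$. It follows that $\log M\le\ell^{1-1/(2t)}$. Let $K$ be the least integer with $p^K\Delta\ge L/\eta$. Then

$$K=O(\log\ell),\qquad p^K\Delta\le2L/\eta,\qquad s_K\le M^C,\qquad Y:=e^{4s_K\Delta}\le M^C. \tag{15}$$

We work on the events of Lemmas 4.2–4.4, and on that of Lemma 4.1 for the functions in Step 3. None of these events involves $\alpha$ or $\tau$.

Suppose that $x_t^k\not\to0$ for some $\alpha,\tau$. Then group $t$ is never deleted, so

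$$\vartheta_l\le\omega_l(G_t;\mathbf u)\qquad\text{for all }l\ge1. \tag{16}$$

For $i\in S$, let $k_i$ be the first $k$ with $w_i^k>n^{1-\eta}$, or $\infty$ if there is none. Set $k_0=0$ and $J_k=\{i\in S:k_i\le k\}$. Let $\Theta=M^{C_2(K+1)}$, where $C_2$ is a large constant chosen after $\beta$, and let $\epsilon_k=\Theta^{4(k+1)}n^{-\eta}$. Then $\epsilon_K=n^{-\eta+o(1)}$.

Steps 1–4 prove the following by induction on $k\le K$:

- $J_k=[m]$ for some $m\le t-2$;
- $\operatorname{dist}(u_k,v_k)\le\epsilon_k$ for some $v_k\in\mathcal C_m$;
- $w_i^{k+1}\ge n^{1+4\eta}$ for $i\in J_k$.

Assume these statements for all indices below $k$.

*Step 1: true groups enter slowly and in order.* If $i\ge2$ and $l<\min(k,k_{i-1})$, then $|J_l|\le i-2$. Lemma 4.3 gives

$$\gamma(G_i,u_l)\le1+h_0/\sqrt b\le e^\Delta. \tag{17}$$

For $i=t$ this covers every $l<k$. In all other cases $\gamma\le2\sqrt\kappa\le e^L$. By (15),

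$$\log\omega_l(G_i;\mathbf u)\le CL\,p^{(l-k_{i-1})_+}\qquad(i\in S,\ l\le k).$$

So $k_i\le k$ implies $p^{k_i-k_{i-1}}\ge\ell/(CL)>1$. Hence $J_k=[m]$ for some $m$, at most one group enters at step $k$, and $p^K\ge(\ell/(CL))^m$. If $m\ge t-1$, then (15) gives $\Xi\le2C^{t-1}/\eta$. A large $C_1$ excludes this.

*Step 2: the size of $B_k$.* By (14), (16) and (17), the groups of Lemma 4.2 with $h=h_1$ have not been deleted and have weight at least one. By Lemmas 3.1 and 4.3, every null weight is at most $Y$. Put $T=b\sum_{j\notin S}w_j^k+\nu_k$. Then

$$T\text{ and all eigenvalues of }B_k\text{ are within a factor }M^C\text{ of }n+\nu_k, \tag{18}$$

with $C$ independent of $\beta$.

We next bound $\nu_k$. Since $H_l\succeq\nu_l/2$, (5) gives $\|x_t^{l+1}\|\le CM\|x_t^l\|^p/\mu$ for all $l$. As $x_t^l\not\to0$, we must have $\mu\le2CM\|x_t^l\|^{p-1}$ for all $l$. Together with $w_t^l\le Y$, this gives $\nu_l\le M^C/\sigma_l$ for $l\le k$. By (7) and (18), $1/\sigma_l\le RM^C(n+\nu_{l-1})$ for $1\le l\le k$. Therefore

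$$n+\nu_k\le n(RM^C)^{k+1}. \tag{19}$$

*Step 3: $B_k$ is almost scalar on $U_I^\perp$, where $I=J_{k-1}$.* All $v_l$ with $l<k$ lie in $U_I$. Round them to $v_l'\in\mathcal V\cap U_I$. Round each $\vartheta_l\le Y$ to the nearest $\vartheta_l'\in\{0,1/n,\dots,n\}$. Define

$$f(Z)=\min\{\omega_k(Z;\mathbf v'),Y\}\prod_{l=1}^k\mathbf 1\{\omega_l(Z;\mathbf v')\ge\vartheta_l'\}.$$

By Lemma 3.1, $|\omega_l(G_j;\mathbf u)-\omega_l(G_j;\mathbf v')|\le\epsilon':=M^C\epsilon_{k-1}$ for null $j$ and $l\le k$. If the indicators in $f(G_j)$ and in (6) agree, then $|w_j^k-f(G_j)|\le\epsilon'$. If the $l$th indicators differ, then

$$|\omega_l(G_j;\mathbf v')-\vartheta_l'|\le2\epsilon', \tag{20}$$

and both $w_j^k$ and $f(G_j)$ are at most $Y\min(1,\vartheta_l'+3\epsilon')$.

For fixed $\mathbf v'$ and $\vartheta'_l$, Lemma 2.2(iv) bounds the probability of (20) by $CM\epsilon'/(\vartheta_l'+3\epsilon')$. All possible functions $f/Y$ and indicators of (20) form a family of size $\exp(O(M\ell^3))$, so Lemma 4.1 applies. Summing over $l$ gives

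$$\sum_{j\notin S}|w_j^k-f(G_j)|\le nM^C\epsilon_{k-1}.$$

Now

$$B_k-T=\sum_{j\notin S}w_j^k(G_jG_j^T-b)+\nu_k(W-1).$$

Replace $w_j^k$ by $f(G_j)$, and then replace the sum by its mean. By Lemma 2.2(v), $Q_I$ annihilates that mean. Thus

$$\|Q_I(B_k-T)\|\le M^C\epsilon_{k-1}(n+\nu_k). \tag{21}$$

*Step 4: closing the induction.* By (18), (19) and (21), Lemma 3.2 applies with $J=J_k$, $w'=w^k$ and $\delta=\Theta\epsilon_{k-1}$. It supplies $v_k\in\mathcal C_m$ with $\operatorname{dist}(u_k,v_k)\le\epsilon_k$.

An entering group has $a_i\ge\rho_I/\sqrt t$, and a group in $I$ has $a_i\ge M^\beta\rho_I/\sqrt t$. In view of (18), condition (10) holds when $C_0$ and $\beta$ are large. So $\omega_{k+1}(G_i;\mathbf u)\ge n^{1+4\eta}$ on $J_k$. These groups are not deleted, because (16) gives $\vartheta_{k+1}\le M^C$. This completes the induction.

*Step 5: group $t$ falls behind.* Use (17) for $l<K$ and $\gamma\le e^L$ for $l\ge K$. By (14) and the definition of $K$, every $k\ge1$ satisfies

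$$p^{-k}\log\omega_k(G_t;\mathbf u)\le o(\Delta)+\frac{p^{1-K}L}{p-1}\le\frac\Delta{10}+o(\Delta).$$

Take $k=\lceil\ell^2\rceil$ and $h=h_2$ in Lemma 4.2. By concavity of the logarithm, its groups have $p^{-l}\log\omega_l\ge\Delta/6$ for $1\le l\le k$. By (16) they survive, and therefore

$$H_k\succeq w_t^k\exp(p^k\Delta/20).$$

It follows from (5) that $\|x_t^{k+1}\|\le CM\exp(-p^k\Delta/20)\le e^{-n^3}$. Since group $t$ is not deleted, $\tau\le e^{-n^3}$.

*Step 6: group $t$ does not return.* Let

$$\hat H_k=\sigma_k^pH_k=\sum_j\|x_j^k\|^pG_jG_j^T+\mu W.$$

We claim that $\|x_t^k\|\le e^{-n^3}$ implies $\hat H_k\succeq e^{-n^2}$. Given the claim,

$$\|x_t^{k+1}\|\le CMe^{n^2}\|x_t^k\|^p\le\|x_t^k\|/2.$$

Hence $x_t^k\to0$, which is the desired contradiction.

To prove the claim, suppose that $z^T\hat H_kz<e^{-n^2}$ for a unit vector $z$. Then $\alpha\le Ce^{-n^2}$. Comparing $\tilde x^1$ with $x^o$ in the first least squares problem gives $\|\tilde x^1\|\le\sqrt t$ and $F(\tilde x^1)\le Cn\alpha$. A least squares step does not increase $F$ [1, (59)]. Each of the at most $n$ deletions increases $\sqrt F$ by at most $3\tau$. Thus $\|Gx^k-y\|\le e^{-n^2/3}$.

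Let $\mathcal E=\{j:\|x_j^k\|\ge e^{-2n}\}$, so that $t\notin\mathcal E$. For $j\in\mathcal E$ we have $\|G_j^Tz\|^2\le e^{4n-n^2}$. By Lemma 4.4, $G_{\mathcal E}$ has fewer than $M$ columns. On the other hand, $\|G_{\mathcal E}x_{\mathcal E}^k-y\|<e^{-n}$. This contradicts Lemma 4.4 for any $M$ admissible vectors that include $y$ and these columns. □

**Remark 4.6.** Starting from the minimum norm solution $A^+d$ amounts to setting $\nu_0=0$ and shifting the index. The bound on $\nu_0$ in Step 2 and the bounds on $\tilde x^1$ in Step 6 are then immediate. So Theorem 4.5 also holds for this feasible start. Letting $\alpha\to0$ shows that the tail term in (2) cannot be dropped, even for typical Gaussian matrices with small GRIP constant.

## 5. The recovery bound

A general signal need not have the large gaps of (13), so we need a better estimate than (18). It comes from subharmonicity.

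**Lemma 5.1.** *Let $b\ge2$ and $\omega=\omega_k(Z;\mathbf v)$. Then*

$$b\,\mathbb E\omega\preceq\mathbb E[\omega ZZ^T]\preceq(b+s_k)\,\mathbb E\omega.$$

*If $s_k\Delta\le\ell$, then also $\mathbb E\omega\ge e^{-Cs_k\Delta}$ and $\mathbb E\omega^4\le e^{12s_k\Delta}$.*

**Proof.** Fix a unit vector $u$ and write $Z=Z'+uz^T$, where $z=Z^Tu$ is independent of $Z'$. Since $b\ge2$, each function

$$z\mapsto\log\|Z'^Tv_l+\langle u,v_l\rangle z\|$$

is subharmonic. Hence $\omega$ is subharmonic in $z$, and its spherical means are nondecreasing in $\|z\|$. Chebyshev's association inequality gives $\mathbb E[\omega\|z\|^2]\ge b\,\mathbb E\omega$. This is the lower matrix bound.

Since $\omega$ is homogeneous of degree $s_k$, we have $\mathbb E[\omega\|Z\|_F^2]=(Mb+s_k)\mathbb E\omega$. So the positive semidefinite matrix $\mathbb E[\omega(ZZ^T-b)]$ has trace $s_k\mathbb E\omega$. This gives the upper matrix bound.

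By Lemma 2.2(ii), $\mathbb E\log\gamma\ge-C/\sqrt b\ge-C\Delta$, and Jensen's inequality bounds $\mathbb E\omega$. Hölder's inequality gives

$$\mathbb E\omega^4\le\mathbb E\gamma^{4s_k}\le(1+4s_k/b)^{2s_k}.$$

Finally, $s_k/b\le(e^\Delta-1)^2/\Delta\le\Delta e^{2\Delta}$, so $1+4s_k/b\le e^{6\Delta}$. □

The next lemma adapts the local argument of [5].

**Lemma 5.2.** *Suppose that the true groups of $x^k$ are nonzero, and put $z=\tilde x^{k+1}-x^o$. Then*

$$\|Az\|+\sum_j\|z_j\|\le C\Big(\frac{\nu_k}M+\sum_{j\notin S}w_j^k\Big)\max_{i\in S}\frac{a_i}{w_i^k}.$$

**Proof.** Let $E=\|Az\|+\sum_{j\notin S}\|z_j\|$. By (4), $\sum_{i\in S}\|z_i\|\le CE$. From (5) and $Gz=-\nu_kW\lambda_k$,

$$\frac M{\nu_k}\|Az\|^2+\sum_{j:\,w_j^k>0}\frac{\|z_j\|^2}{w_j^k}=-\sum_{i\in S}\frac{\langle x_i^o,z_i\rangle}{w_i^k}\le CE\max_{i\in S}\frac{a_i}{w_i^k}.$$

By the Cauchy–Schwarz inequality, the left side is at least $E^2/(\nu_k/M+\sum_{j\notin S}w_j^k)$. □

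**Theorem 5.3** (Recovery bound). *There is a constant $c_1>0$ with the following property. Suppose that Assumption 2.1 holds, $b\ge2$, and $\Xi\le c_1$. Then w.h.p., simultaneously for all $\alpha,\tau\in(0,n^{-5}]$, the limit $x^*$ of Algorithm 1 has group support $S$ and*

$$\|x^*-x^o\|\le CR^{1-q}\alpha.$$

**Proof.** The limit exists by [1, Theorem 6.6(i)]. Let $m$ be the least integer with $p^m\ge3\ell/L$, and put $K=t(m+1)$. Then $p^K\le(12\ell/L)^t$, so

$$K=O(\log\ell),\qquad s_K\le M^C,\qquad \sum_{k\le K}s_k\Delta\le Cc_1\ell. \tag{22}$$

Put $\Theta_k=(MRe^{s_k\Delta})^{C_3}$, where $C_3$ is a large constant independent of $c_1$. Choose $c_1$ so small that

$$\prod_{k\le K}\Theta_k^4\le n^{\eta/2},\qquad (2t+3)s_K\Delta+1\le\eta\ell. \tag{23}$$

We have $\Delta/L=\Xi(L/\ell)^{t-1}\to0$ and $\delta_0\le Ce^\Delta\kappa^{-1/2}$. A large $C_0$ therefore ensures

$$tC_*^2\delta_0^2\le\kappa^{-3/4}. \tag{24}$$

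*Step 1: reference runs.* Fix a chain $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_{K+1}\subseteq S$. As long as $I_k\ne S$, define $v_k$ recursively by (9) with

$$I=I_k,\qquad J=I_{k+1},\qquad w_i'=\omega_k(G_i;\mathbf v),\qquad T=T_k:=(n-t)b\,\mathbb E\omega_k(Z;\mathbf v).$$

Thus $v_k$ is a function of $(y,G_J)$. Put $\bar B_k=(n-t)\mathbb E[\omega_k(Z;\mathbf v)ZZ^T]$. When $J\ne S$, also put

$$\theta_k=\frac{\langle G_{S\setminus J}x^o_{S\setminus J},v_k\rangle}{\rho_J^2},\qquad g_k(a)=\frac12\log\Big(1+\frac{\theta_k^2a^2}b\Big).$$

Note that $\theta_k^2a_i^2/b\le2\kappa$ for $i\in S\setminus J$.

There are at most $(K+2)^t$ chains. We claim that w.h.p., for all chains and all $k\le K$ with $I_k\ne S$,

$$\max_{j\notin S}\|G_j^Tv_k\|\le\sqrt b+3\sqrt\ell,\qquad \Big\|\sum_{j\notin S}\omega_k(G_j;\mathbf v)G_jG_j^T-\bar B_k\Big\|\le n^{3/4}, \tag{25}$$

$$|\log\gamma(G_i,v_k)-g_k(a_i)|\le3\Delta\qquad(i\in S\setminus I_{k+1}). \tag{26}$$

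The null blocks are independent of $\mathbf v$, so the first part of (25) follows from Gaussian concentration. The second follows from Chebyshev's inequality, because Lemma 5.1 bounds the total variance by $nM^Ce^{6s_k\Delta}\le n^{1+\eta}$.

For (26), condition on $(y,G_J)$. By (8), $X=\|G_i^Tv_k\|$ has the law of

$$\big((\theta_ka_i+\zeta g)^2+\chi^2\big)^{1/2},$$

where $0\le\zeta\le1$, $g$ is standard normal, and $\chi^2$ is chi-square with $b-1\ge1$ degrees of freedom. Except with probability $C\ell^{-1/4}$, we have $|g|\le\ell^{1/8}$, $|\chi-\sqrt b|\le\ell^{1/8}$ and $\chi\ge\ell^{-1/4}$. With $X_0=(\theta_k^2a_i^2+b)^{1/2}$, this gives $|X-X_0|\le2\ell^{1/8}$ and $X\ge\ell^{-1/4}$.

If $b\ge\sqrt\ell$, then $|X/X_0-1|=o(\min(1,\Delta))$. If $b<\sqrt\ell$, then $\ell^{-3/8}/4\le X/X_0\le3\ell^{1/8}$, while $\Delta\ge\frac14\log\ell$. Both cases give (26). The union bound has only $O((\log\ell)^{t+1})$ terms.

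*Step 2: choice of the chain.* Split $S$ into consecutive *clusters* by cutting wherever $a_i\ge e^{2\Delta}a_{i+1}$. While $I_k\ne S$, define the score

$$\phi_k(a)=\sum_{l<k}p^{k-l}g_l(a).$$

It is nondecreasing in $a$ and varies by at most $2ts_k\Delta$ within a cluster. Obtain $I_{k+1}$ from $I_k$ by adding every cluster that contains an $i$ with $\phi_k(a_i)\ge(1-2\eta)\ell$.

Each $I_k$ is an initial segment consisting of whole clusters. Hence

$$a_i\ge e^{2\Delta}\rho_{I_k}/\sqrt t\qquad(i\in I_k). \tag{27}$$

By (26), $|\log\omega_k(G_i;\mathbf v)-\phi_k(a_i)|\le3s_k\Delta$ for $i\in S\setminus I_k$. So (23) gives

$$\omega_k(G_i;\mathbf v)\le\tfrac12n^{1-\eta}\ \ (i\in S\setminus I_{k+1}),\qquad \omega_k(G_i;\mathbf v)\ge2n^{1-3\eta}\ \ (i\in I_{k+1}\setminus I_k). \tag{28}$$

Let $i$ enter at step $k$, and let $a$ be the largest true norm outside $I_k$. The group with norm $a$ did not enter at step $k-1$, so $\phi_k(a)\le2\ell$. For large $\kappa$, concavity gives

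$$1+\kappa^{-3/4}z\le(1+z)^{1/3}\qquad(0\le z\le2\kappa).$$

If $a_i^2\le\kappa^{-3/4}a^2$, it would follow that $\phi_k(a_i)\le\phi_k(a)/3\le2\ell/3$. But $\phi_k(a_i)\ge(1-3\eta)\ell$. Therefore $a_i^2>\kappa^{-3/4}a^2$, and (24) yields

$$a_i\ge C_*\delta_0\rho_{I_k}\qquad(i\in I_{k+1}\setminus I_k). \tag{29}$$

Finally, suppose that $I_k=\dots=I_{k+m}\ne S$. Then $v_k=r_{I_k}/\|r_{I_k}\|$ and $\theta_k=\|r_{I_k}\|/\rho_{I_k}^2$. The largest remaining norm $a$ has $g_k(a)\ge\frac12\log(\kappa/(2t))\ge L/3$. Thus $\phi_{k+m}(a)\ge\ell$, and its cluster enters. The chain grows at least once in every $m+1$ steps, so $I_K=S$.

*Step 3: the algorithm follows this chain.* Let $k_*$ be the first $k$ with $\min_{i\in S}w_i^k>n^{1+\eta}$, or $\infty$ if there is none. Put $\epsilon_k=n^{-\eta}\prod_{l\le k}\Theta_l^4$. We prove by induction, for $k<\min(k_*,K)$, that

$$\operatorname{dist}(u_k,v_k)\le\epsilon_k,\qquad \sigma_{k+1}\ge n^{-2},\qquad w_i^{k+1}\ge n^{1+4\eta}\quad(i\in I_{k+1}). \tag{30}$$

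Assume (30) below $k$. Then $I_k\ne S$, $\nu_k\le1$, and $\vartheta_l\le n^{-3}$ for $l\le k$. By Lemma 3.1, a deleted null group has $\omega_k(G_j;\mathbf u)\le e^{4s_k\Delta}n^{-3}$. So every null group satisfies

$$|w_j^k-\omega_k(G_j;\mathbf v)|\le M^Ce^{4s_k\Delta}\epsilon_{k-1}.$$

Set $\delta=\Theta_k\epsilon_{k-1}$. By (25), Lemma 5.1 and (23),

$$\|B_k-\bar B_k\|\le\delta n\le\delta_0T_k.$$

Lemma 2.2(v) gives $Q_{I_k}(\bar B_k-T_k)=0$. Together with Lemma 5.1, this proves condition (a) of Lemma 3.2 with $\Theta=\Theta_k$. It also gives

$$\lambda_{\min}(B_k)\ge T_k/2,\qquad \|B_k-T_k\|\le(s_k/b+\delta_0)T_k. \tag{31}$$

For $i\in S\setminus I_k$ and $l<k$, (26) gives $\gamma(G_i,v_l)\ge e^{-3\Delta}\ge M^{-3}$. Hence, for $l\le k$, the ratio $\omega_l(G_i;\mathbf u)/\omega_l(G_i;\mathbf v)$ is within $M^C\epsilon_{k-1}\le\delta$ of one. Such a group has not been deleted, since $\frac12e^{-3s_l\Delta}>\vartheta_l$. Conditions (b) and (c) now follow from (28) and the induction hypothesis.

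The first part of (10) is (29). For the second, (22) gives

$$\frac{s_k}b\le Cc_1\frac{(e^\Delta-1)^2}\Delta\le Cc_1e^{2\Delta}.$$

So it follows from (27) and (31) when $c_1$ is small and $C_0$ is large. Lemma 3.2 now proves (30); the groups of $I_{k+1}$ survive because $\vartheta_{k+1}\le n^{-3}$.

*Step 4: conclusion.* Since $I_K=S$, (30) forces $k_*\le K$. At step $k_*$ we have $\nu_{k_*}\le1$, and all null weights are at most $e^{4s_K\Delta}\le n^{\eta/8}$. Write $e_k=\sum_j\|\tilde x_j^k-x_j^o\|$. Lemma 5.2 gives $e_{k_*+1}\le n^{-\eta/2}$.

Whenever $e_k\le n^{-\eta/2}$, each true group has norm at least $a_i/2>\tau$, so only null groups can be deleted. Lemma 5.2 then gives

$$\|A\tilde x^{k+1}-d\|+e_{k+1}\le CR^{1-q}(\alpha+e_k^p)\le CR^{1-q}\alpha+e_k/2.$$

So $e_k\le n^{-\eta/2}$ persists, and the left side is eventually at most $CR^{1-q}\alpha$. This is the error bound. From then on, the normal equations give

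$$\|\tilde x_j^{k+1}\|=\frac2{\alpha q}\|x_j^k\|^p\,\|A_j^T(A\tilde x^{k+1}-d)\|\le CR^{1-q}\|x_j^k\|^p\le\frac{\|x_j^k\|}2\qquad(j\notin S).$$

Every null group is therefore deleted after finitely many steps. □

The signals (13) belong to the class covered by Theorem 5.3, so the two theorems match up to constants in $\Xi$. Say that IRLS-th *fails* if the conclusion of Theorem 4.5 holds for those signals. Say that it *succeeds* if the conclusion of Theorem 5.3 holds for each given signal satisfying Assumption 2.1.

**Corollary 5.4.** *Let Assumption 2.1 hold.*

(i) *Let $b$ be fixed. IRLS-th fails if $\log M\le c(\log n)^{1-1/t}(\log\log n)^{1/t}$. For $b\ge2$, it succeeds if $\log M\ge C(\log n)^{1-1/t}(\log\log n)^{1/t}$.*

(ii) *Let $M=O(b+\log n)$. IRLS-th fails if $b=o((\log n)^{2t-1})$, and it succeeds if $b\ge C(\log n)^{2t-1}$.*

**Proof.** In (i), $\Delta\sim\frac12\log\ell$ and $L\sim\log M$. In (ii), if $b\ge\ell$, then $1\le L=O(1)$ and $\frac12\sqrt{\ell/b}\le\Delta\le\sqrt{\ell/b}$, so $\Xi\asymp(\ell^{2t-1}/b)^{1/2}$. If $b<\ell$, then $L=O(\log\ell)$ and $\Delta\ge\log2$, so $\Xi\to\infty$. □

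## 6. Conclusion

Under Assumption 2.1 and for $b\ge2$, the quantity $\Xi$ decides, up to constants, whether the convergence theorem of [1] can be strengthened to a recovery theorem. Below the threshold, the $\ell_{2,q}$ model recovers the signal but IRLS-th does not, however its two parameters are tuned. With $O(b+\log n)$ measurements, this gap closes at group size of order $(\log n)^{2t-1}$.

For $b=1$ we have proved only the lower bound. The recovery theorem holds for each given signal, and we do not claim it for all signals simultaneously. The results are asymptotic with $t$ fixed, and the lost group has relative size $M^{-O(1)}$. They therefore do not conflict with the experiments of [1], which count a relative error below one percent as success. Growing sparsity, noisy data and the sharp constant in the threshold are not treated here.

## 7. Appendix: proof of Lemma 2.2

(i) The density $f$ of $\|Z^Tv\|$ has its mode at $z_0=\sqrt{b-1}$. Since the variance is at most one, $f(z_0)\ge c$. For $z>z_0$,

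$$(\log f)'(z)=\frac{b-1}z-z\ge-2(z-z_0).$$

Thus $f(z)\ge ce^{-(z-z_0)^2}$. Integrate over $[\sqrt b+h,\sqrt b+h+1]$.

(ii) In both cases $X=Z^Tv$ is Gaussian with scalar covariance $\zeta\in[0,1]$, and its mean has squared norm at least $b(1-\zeta)$. For $\lambda\ge0$, concavity of the logarithm gives

$$\mathbb Ee^{-\lambda\|X\|^2}\le(1+2\lambda\zeta)^{-b/2}\exp\Big(-\frac{\lambda b(1-\zeta)}{1+2\lambda\zeta}\Big)\le(1+2\lambda)^{-b/2}.$$

Take $1+2\lambda=e^{2z}$ with $z=h/\sqrt b$. By Markov's inequality, the probability in question is at most

$$\exp\big(-\tfrac b2(2z-1+e^{-2z})\big)\le\exp\big(-\tfrac b2\min(z,z^2)\big)\le e^{-h/2}.$$

(iii) For unit vectors, $\|vz^T-v'z'^T\|_F^2\le\|v-v'\|^2+\|z-z'\|^2$. By the Sudakov–Fernique inequality [14], $\mathbb E\sup_{\mathcal C}\|Z^Tv\|$ is at most $\sqrt b$ plus the Gaussian width of $\mathcal C$. The width of a curve is at most its length. The supremum is $1$-Lipschitz in $Z$, so Gaussian concentration gives the claim.

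(iv) By homogeneity, $\log\omega_k$ is the sum of $s_k\log\|Z\|_F$ and an independent variable. With $m=Mb$, the maximum density of $\log\|Z\|_F$ is

$$\frac{2(m/2)^{m/2}e^{-m/2}}{\Gamma(m/2)}\le\sqrt{m/\pi}\le M.$$

Since $s_k\ge1$, the claim follows.

(v) The matrix $Q_IZ$ is centered and independent of $(1-Q_I)Z$, and the latter determines $f$. Hence $Q_I\mathbb E[fZZ^T]=\mathbb E[f]\,\mathbb E[Q_IZZ^TQ_I]=b\,\mathbb E[f]\,Q_I$. □

## References

[1] X. Feng, S. Yan, C. Wu, The $\ell_{2,q}$ regularized group sparse optimization: Lower bound theory, recovery bound and algorithms, Appl. Comput. Harmon. Anal. 49 (2020) 381–414.

[2] I.F. Gorodnitsky, B.D. Rao, Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm, IEEE Trans. Signal Process. 45 (1997) 600–616.

[3] B.D. Rao, K. Kreutz-Delgado, An affine scaling methodology for best basis selection, IEEE Trans. Signal Process. 47 (1999) 187–200.

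[4] R. Chartrand, W. Yin, Iteratively reweighted algorithms for compressive sensing, in: ICASSP, 2008, pp. 3869–3872.

[5] I. Daubechies, R. DeVore, M. Fornasier, C.S. Güntürk, Iteratively reweighted least squares minimization for sparse recovery, Commun. Pure Appl. Math. 63 (2010) 1–38.

[6] C. Kümmerle, C. Mayrink Verdun, D. Stöger, Iteratively reweighted least squares for basis pursuit with global linear convergence rate, in: NeurIPS, 2021.

[7] A.Y. Aravkin, J.V. Burke, D. He, IRLS for sparse recovery revisited: examples of failure and a remedy, arXiv:1910.07095, 2019.

[8] C. Kaushik, J. Romberg, V. Muthukumar, Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks, arXiv:2406.02769, 2024.

[9] W. Xie, H. Yang, A knowledge-driven nonconvex square-root regularization framework for joint group sparsity and structured smoothness, arXiv:2610.35428, 2026.

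[10] Y.C. Eldar, M. Mishali, Robust recovery of signals from a structured union of subspaces, IEEE Trans. Inf. Theory 55 (2009) 5302–5316.

[11] J.A. Tropp, A.C. Gilbert, Signal recovery from random measurements via orthogonal matching pursuit, IEEE Trans. Inf. Theory 53 (2007) 4655–4666.

[12] S. Pesme, N. Flammarion, Saddle-to-saddle dynamics in diagonal linear networks, in: NeurIPS, 2023.

[13] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, 2001, pp. 317–366.

[14] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
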